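# Node voltage errors of Arnoldi algorithms with structured orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cheng and Wang bound the error of a shift-and-invert Arnoldi algorithm for power delivery networks in the seminorm induced by the capacitance matrix. We determine the worst-case cost of reaching accuracy $\varepsilon$ at every node, in exact arithmetic, for RC networks with grounded capacitors. Let $\kappa$ be the ratio of the total capacitance to the smallest nonzero capacitance, and let $\kappa\to\infty$ with $\kappa^{-1}\le\varepsilon\le1/16$. With a shift proportional to the time step, the algorithm needs $\Theta((\log\kappa)^{3/2})$ linear solves, and we find the leading constant. With the best shift chosen in advance, it needs $\Theta(\log\kappa)$ solves. In contrast, an explicit polynomial in one shift-and-invert operator needs only $O(\sqrt{\log\kappa\,\log(1/\varepsilon)})$ solves. Binary RC trees show that no rational Krylov method improves this order, even with adaptive complex shifts. For positive shifts and $1\ll\log(1/\varepsilon)\ll\log\kappa$, the optimal number is $(1+o(1))\sqrt{\log\kappa\,\log(1/\varepsilon)}$, and one matrix factorization attains it.

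## 1 Introduction

A power delivery network (PDN) meets its specification when the supply voltage stays within a given margin at every node. A transient simulator therefore has to be accurate at every node, including those that hold a tiny share of the total capacitance. Consider the linear model
$$C\frac{dx}{dt}+Gx=u(t),\qquad x(t)\in\mathbb R^N. \tag{1}$$
We call it an *RC network* if
$$\begin{cases}C=\operatorname{diag}(c_1,\dots,c_N)\ne0,\quad c_i\ge0;\\ G \text{ is symmetric positive definite},\quad G_{ij}\le0\ (i\ne j),\quad G\mathbf 1\ge0.\end{cases} \tag{2}$$
Then $x$ is the vector of node voltages. The spread of the capacitances is measured by
$$\kappa(C):=\frac{\sum_i c_i}{\min\{c_i:c_i>0\}},$$
which equals $N$ when $C=I$.

Shift-and-invert Krylov methods approximate the exponential of a symmetric semidefinite matrix at a rate independent of the stiffness [MN04, vdEH06]. The underlying scalar problem is well understood [And81, XZ26a], and $O(\log(1/\varepsilon))$ solves give accuracy $\varepsilon$ in the Euclidean norm [OSV12]. For PDNs, Chen, Cheng and Wang [CCW20] analyze an Arnoldi algorithm that orthogonalizes in the $C$ semi-inner product. Their error bounds are stated in the seminorm $\|x\|_C=(x^*Cx)^{1/2}$. Their network experiments use the shift $\gamma=h/2$, where $h$ is the time step.

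Converting such a bound into a voltage bound costs a factor $\sqrt{\kappa(C)}$, and hence at least of order $\log\kappa(C)$ solves. The Banach space estimates of [Gri12, GG17] avoid this factor. However, their rates are algebraic, and for the exponential they need a smooth initial vector. Sharp geometric rates are known on each fixed sector [XZ26b], but those results assert no uniformity as the sector opens to a half plane, which is the limit relevant here. The sharp comparison between Lanczos and the best Krylov vector in [CP26] concerns inner product norms.

This paper asks whether the factor $\sqrt{\kappa(C)}$ is really present in the algorithm of [CCW20], and how much any rational Krylov method can save. Put $L=\log\kappa$ and $\ell=\log(1/\varepsilon)$. The table gives the worst-case number of solves over RC networks with $\kappa(C)\le\kappa$, for $\kappa\to\infty$ and $\kappa^{-1}\le\varepsilon\le1/16$.

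| Method | Solves for voltage accuracy $\varepsilon$ |
|---|---|
| $C$-orthogonal Arnoldi, $\delta=h/\gamma$ fixed | $(1+o(1))\,\delta^{-1/2}\big((L+2\ell)/3\big)^{3/2}$ |
| $C$-orthogonal Arnoldi, best shift chosen in advance | $\Theta(L)$ |
| Best rational Krylov method, positive or complex shifts | $\Theta(\sqrt{L\ell})$ |
| The same, positive shifts, $1\ll\ell\ll L$ | $(1+o(1))\sqrt{L\ell}$ |

The first row shows that, with $h/\gamma$ fixed, the exponent $1/2$ in the conversion factor cannot be lowered. The last row is attained with the single shift $\gamma=h/m$, where $m$ is the number of solves. RC networks satisfy the assumptions of [CCW20], so the lower bounds apply in that setting. The upper bounds use (2) and are not claimed for networks with inductors.

Sections 1.1 and 1.2 fix the setting and state the main theorem. Section 2 constructs the optimal approximation and analyzes the Arnoldi algorithm. Section 3 presents the networks on which no rational Krylov method does better. The longest proof is placed in the appendix.

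### 1.1 Solutions of singular systems

Suppose $u$ is linear in $t$ during one step. Subtracting the particular solution $G^{-1}u(t)-G^{-1}CG^{-1}u'$ reduces (1) to the case $u=0$. List the nodes with $c_i>0$ first and write
$$C=\begin{pmatrix}C_1&0\\0&0\end{pmatrix},\quad G=\begin{pmatrix}G_1&G_2\\G_3&G_4\end{pmatrix},\quad \Pi=-G_4^{-1}G_3,\quad \widehat G=G_1+G_2\Pi .$$
The system splits into $C_1\dot x_1+\widehat Gx_1=0$ and the algebraic equation $x_2=\Pi x_1$.

**Proposition 1.1.** *Under (2), the pair $(C_1,\widehat G)$ is an RC network and $\|\Pi\|_\infty\le1$.*

*Proof.* The matrix $G_4$ is a nonsingular M-matrix, so $G_4^{-1}\ge0$ and $\Pi\ge0$ entrywise. From $G_3\mathbf 1+G_4\mathbf 1\ge0$ we get $\Pi\mathbf 1\le\mathbf 1$. The Schur complement $\widehat G$ is symmetric positive definite. Since $G_2\le0$, its off-diagonal entries are nonpositive, and $\widehat G\mathbf 1\ge G_1\mathbf 1+G_2\mathbf 1\ge0$. ∎

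Hence recovering $x_2$ from the algebraic equation does not increase the largest voltage error. On $x_1$, the operator $(C+\gamma G)^{-1}C$ acts as $(C_1+\gamma\widehat G)^{-1}C_1$. We may therefore assume that $C$ is nonsingular. After rescaling $G$ we also assume $h=1$. The task is to compute
$$e^{-A}v,\qquad A=C^{-1}G,\quad v\in\mathbb R^N,\quad \|v\|_\infty\le1 .$$

### 1.2 Krylov subspace approximation

Let $\delta=h/\gamma$, $S=(I+\gamma A)^{-1}$ and $f(\lambda)=\exp(\delta(1-1/\lambda))$, with $f(0)=0$. Then $e^{-A}=f(S)$. With $m$ solves, Algorithm 1 of [CCW20] builds a $C$-orthonormal basis $W_m$ of $\operatorname{span}\{v,\dots,S^{m-1}v\}$ and the matrix $H_m=W_m^\top CSW_m$. The resulting approximation is
$$x_a=\|v\|_C\,W_mf(H_m)e_1=\hat f(S)v, \tag{3}$$
where the polynomial $\hat f$ of degree less than $m$ interpolates $f$ at the eigenvalues of $H_m$ [Saa92]. If the iteration terminates earlier, the result is exact.

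More generally, a rational Krylov method started from $v$ returns $r(A)v$ after $m$ solves. Here $r$ has *degree at most $m$*, meaning that it is a quotient of two polynomials of degree at most $m$. Let $\mathcal R_m$ be the set of such functions whose finite poles lie in $(-\infty,0]$. This class covers all positive shifts $\gamma_1,\dots,\gamma_m$, as well as products with $A$ or $A^{-1}$.

**Definition.** With suprema over all RC networks with $\kappa(C)\le\kappa$ and all real $v$ with $\|v\|_\infty\le1$, set
$$\mathcal E^{\rm A}_m(\kappa,\delta)=\sup\|e^{-A}v-x_a\|_\infty,\qquad \mathcal E^{+}_m(\kappa)=\sup\ \inf_{r\in\mathcal R_m}\|e^{-A}v-r(A)v\|_\infty .$$
Define $\mathcal E^{\mathbb C}_m(\kappa)$ like $\mathcal E_m^+(\kappa)$, but allow arbitrary poles outside the spectrum of $A$. Let $m_{\rm A}(\delta)$, $m_+$ and $m_{\mathbb C}$ be the least $m\ge1$ for which the respective error is at most $\varepsilon$.

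The infimum is inside the supremum. Thus the shifts and coefficients of $r$ may depend on the network and on $v$ in any way.

**Theorem 1.2.** *Let $\kappa\to\infty$ and $\kappa^{-1}\le\varepsilon\le1/16$. Put $L=\log\kappa$ and $\ell=\log(1/\varepsilon)$.*

*(a) For each fixed $\delta>0$, $\ m_{\rm A}(\delta)=(1+o(1))\,\delta^{-1/2}((L+2\ell)/3)^{3/2}$.*

*(b) $\min_{\delta>0}m_{\rm A}(\delta)=\Theta(L)$.*

*(c) Both $m_+$ and $m_{\mathbb C}$ are $\Theta(\sqrt{L\ell})$.*

*(d) If also $\ell\to\infty$ and $\ell/L\to0$, then $m_+=(1+o(1))\sqrt{L\ell}$.*

Parts (a) and (b) are proved in Section 2.3, and parts (c) and (d) in Section 3. We do not determine the leading constant in (b), or the one for complex shifts.

Two scalar results are needed for (a) and (b). Let $E_m(\delta)$ be the best uniform error for $f$ on $[0,1]$ by polynomials of degree at most $m$. Andersson [And81] proved
$$\lim_{m\to\infty}E_m(m/\sqrt2)^{1/m}=\sqrt2-1. \tag{4}$$
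For fixed $\delta$, [XZ26a, Corollary 4.4] states that the $n$th Chebyshev coefficient of $f$ on $[0,1]$ is
$$a_n=(-1)^n\frac{4\delta^{1/6}e^{2\delta/3}}{\sqrt{3\pi}\,n^{2/3}}\,e^{-\frac32\delta^{1/3}n^{2/3}}\Big[\cos\big(\tfrac{3\sqrt3}{2}\delta^{1/3}n^{2/3}+\tfrac\pi3\big)+O(n^{-2/3})\Big].$$
We have $\frac12\sup_{n>m}|a_n|\le E_m(\delta)\le\sum_{n>m}|a_n|$, and the cosine exceeds $1/2$ for some $n$ with $m<n\le m+O(m^{1/3})$. Therefore
$$\log E_m(\delta)=-(\tfrac32+o(1))\,\delta^{1/3}m^{2/3}. \tag{5}$$
By rescaling $\lambda$, for $0<a\le1$ and every polynomial $\hat f$ of degree at most $m$,
$$\max_{[0,a]}|f-\hat f|\ge e^{\delta-\delta/a}E_m(\delta/a). \tag{6}$$

Below, $K$ denotes a positive constant that may change from line to line. It may depend on fixed auxiliary parameters such as $\eta$, but never on $m$ or $\kappa$.

## 2 Error analysis

### 2.1 $C$-numerical range in $p$-norms

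The analysis in [CCW20] locates the numerical range for the norm $\|\cdot\|_C$. We use the whole family $\|x\|_{p,C}=(\sum_ic_i|x_i|^p)^{1/p}$. The sector in the next proof is due to Liskevich and Perelmuter [LP95]. Crouzeix and Thomée [CT01] used large $p$ in a similar way to study maximum-norm stability.

**Proposition 2.1.** *Assume (2) and $\kappa(C)\le\kappa$. If $|\arg t|=\theta<\pi/2$, then*
$$\|e^{-tA}\|_\infty\le\kappa^{\sin^2(\theta/2)}\le e^{L\theta^2/4}.$$

*Proof.* By continuity we may assume $\theta>0$. Let $p=1/\sin^2(\theta/2)>2$ and $J(y)=|y|^{p-2}\bar y$. For $x\in\mathbb C^N$,
$$\sum_iJ(x_i)(Gx)_i=\sum_{i<j}|G_{ij}|(x_i-x_j)\big(J(x_i)-J(x_j)\big)+\sum_i(G\mathbf 1)_i|x_i|^p. \tag{7}$$
With $d=x_i-x_j$ and $y=x_j+sd$ we have
$$d\,\partial_sJ(y)=|y|^{p-2}\Big(\frac p2|d|^2+\frac{p-2}2\,\frac{\bar y}{y}\,d^2\Big).$$
This number lies in the convex sector $|\arg z|\le\arcsin(1-2/p)=\pi/2-\theta$. Integrating over $0\le s\le1$ shows that (7) lies in the same sector. For $x(s)=e^{-stA}v$ it follows that
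$$\partial_s\|x\|_{p,C}^p=-p\operatorname{Re}\Big(t\sum_iJ(x_i)(Gx)_i\Big)\le0 .$$
Comparing $\|\cdot\|_{p,C}$ with $\|\cdot\|_\infty$ gives the factor $\kappa^{1/p}$. ∎

**Proposition 2.2.** *Under (2), the matrix $Y=I-2S$ satisfies $\|Y^j\|_\infty\le2e(j+1)$ for all $j\ge0$.*

*Proof.* This is the usual Kreiss argument. For $|\xi|>1$ put $\nu=(\xi+1)/(\xi-1)$, so that $\operatorname{Re}\nu=(|\xi|^2-1)/|\xi-1|^2$. Proposition 2.1 with $\theta=0$ gives $\|(\nu I+\gamma A)^{-1}\|_\infty\le1/\operatorname{Re}\nu$. Hence
$$(\xi I-Y)^{-1}=\frac{I}{\xi-1}-\frac{2}{(\xi-1)^2}(\nu I+\gamma A)^{-1}$$
has norm at most $2/(|\xi|-1)$. Apply Cauchy's formula on $|\xi|=1+1/(j+1)$. ∎

### 2.2 Error bound with $h/\gamma=m$

Fix $0<\eta\le1/6$ and put
$$k=\lceil\eta m\rceil,\qquad \Omega_1=(1-2\eta)m,\qquad \Omega_2=(1-\eta)m.$$
Let $\chi(\omega)$ equal $1$ for $|\omega|\le\Omega_1$, equal $0$ for $|\omega|\ge\Omega_2$, and be linear in between. Introduce the de la Vallée Poussin kernel and a window,
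$$D(s)=\frac1{2\pi}\int\chi(\omega)e^{i\omega s}d\omega=\frac{\cos\Omega_1s-\cos\Omega_2s}{\pi\eta m\,s^2},\qquad w(t)=t^ke^{-k(t-1)}.$$
They define a filtered exponential,
$$g(z)=\int_0^\infty D(t-1)w(t)e^{-tz}dt=\frac{e^kk!}{2\pi}\int\frac{\chi(\omega)e^{-i\omega}}{(z+k-i\omega)^{k+1}}\,d\omega. \tag{8}$$
Expand $g=\sum_{j\ge0}g_j\xi^j$ in the variable $\xi=(z-m)/(z+m)$, as in Weeks's method [Wee66], and let
$$\Phi_m(\lambda)=\sum_{j=0}^mg_j(1-2\lambda)^j .$$
This real polynomial depends only on $m$ and $\eta$. We apply it with $\gamma=h/m$, a shift also proposed in [MN04]. Computing $\Phi_m(S)v$ takes $m$ solves with one factorization.

**Theorem 2.3.** *For each $0<\eta\le1/6$ there are $K$ and $\theta_0>0$ with the following property. For every $m\ge1$, every RC network with $\kappa(C)\le\kappa$, and $\gamma=h/m$,*
$$\|e^{-A}-\Phi_m(S)\|_\infty\le K\exp\Big(\frac{L\theta^2}4-(1-3\eta)m\theta\Big),\qquad 0\le\theta\le\theta_0. \tag{9}$$
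*In particular, the error is at most $K\exp(-(1-3\eta)^2m^2/L)$ when $m\le\theta_0L/2$.*

*Proof.* We first compare $g(A)$ with $e^{-A}$. For real $t\ge0$ we have $0\le w(t)\le1$, and $\|D\|_{L^1}$ does not depend on $m$. Thus $\|g(A)-e^{-A}\|_\infty\le K$, which is a bound of the form (9) when $m\theta\le1$.

Suppose $m\theta>1$. Write $D=D_++D_-$, where
$$D_\pm(s)=\frac{e^{\pm i\Omega_1s}-e^{\pm i\Omega_2s}}{2\pi\eta m\,s^2}.$$
The function $D_+$ has a simple pole at $0$ with residue $1/(2\pi i)$. Indent the path of the first integral in (8) below $t=1$, and rotate the part containing $D_\pm$ to the ray $\Gamma_\pm=\{\arg t=\pm\theta\}$. The integrands decay exponentially in the sectors swept out, so
$$g(A)-e^{-A}=\sum_\pm\int_{\Gamma_\pm}D_\pm(t-1)w(t)e^{-tA}dt .$$
For $t=se^{\pm i\theta}$, maximizing the numerator over $s>0$ gives
$$|D_\pm(t-1)w(t)|\le\frac{s^ke^{k-s(k\cos\theta+\Omega_1\sin\theta)}}{\pi\eta m|t-1|^2}\le\frac{\big(\cos\theta+\frac{\Omega_1}k\sin\theta\big)^{-k}}{\pi\eta m|t-1|^2}.$$
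Also $\int_0^\infty|t-1|^{-2}ds\le\pi/\sin\theta$. Proposition 2.1 now yields
$$\|g(A)-e^{-A}\|_\infty\le\frac{2e^{L\theta^2/4}}{\eta m\sin\theta}\Big(\cos\theta+\frac{\Omega_1}k\sin\theta\Big)^{-k}.$$
Since $\eta m\le k\le m$, the last factor equals $\exp(-\Omega_1\theta+O_\eta(m\theta^2))$. For small $\theta_0$ this is again a bound of the form (9).

It remains to estimate the truncation error. Let $\rho=\eta^2/2$. The disk $|\xi|\le e^\rho$ corresponds to the region $|z+m\coth\rho|\ge m/\sinh\rho$, including $z=\infty$. For $z$ in this region and $|\omega|\le\Omega_2$,
$$\begin{aligned}|z+k-i\omega|&\ge\frac m{\sinh\rho}-\sqrt{(m\coth\rho-k)^2+\omega^2}\ \ge\ k-\frac{m\rho}2-\frac{\omega^2\rho}{2m(1-\rho)}\\&\ge k-(1-\tfrac\eta2)\rho m\ \ge\ k\exp\big(-(1-\tfrac\eta4)\rho m/k\big).\end{aligned}$$
The second inequality uses $m\coth\rho-k\ge m(1-\rho)/\rho$, and the last uses $\rho m/k\le\eta/2$.

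By the second formula in (8), $g$ is therefore analytic on $|\xi|\le e^\rho$ and bounded there by $Kme^{(1-\eta/4)\rho m}$. Cauchy's estimate and Proposition 2.2 give
$$\|g(A)-\Phi_m(S)\|_\infty\le\sum_{j>m}2e(j+1)|g_j|\le Km^2e^{-\eta\rho m/4}.$$
This is at most $Ke^{-m\theta}$ if $\theta_0\le\eta\rho/8$, which proves (9). For the last assertion take $\theta=2(1-3\eta)m/L$. ∎

**Remark 2.4.** By continuity, (9) also holds when $G$ is only semidefinite. Thus the heat kernel of any undirected graph with $N$ vertices and nonnegative weights can be approximated by a rational function of degree $O(\sqrt{\log N\log(1/\varepsilon)})$, with $1$-norm error at most $\varepsilon$ in every row, for $N^{-1}\le\varepsilon\le1/16$. Converting the Euclidean bound of [OSV12] gives degree $O(\log(N/\varepsilon))$.

### 2.3 Errors of the $C$-orthogonal Arnoldi algorithm

The matrix $S$ is $C$-self-adjoint with spectrum in $(0,1)$, and (3) is exact for polynomials of degree less than $m$. Hence $\|e^{-A}v-x_a\|_C\le2E_{m-1}(\delta)\|v\|_C$, and
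$$\mathcal E_m^{\rm A}(\kappa,\delta)\le2\sqrt\kappa\,E_{m-1}(\delta). \tag{10}$$

For the converse we let large capacitors determine the Ritz values, and read the error at a small capacitor. Prescribing Ritz values through interlacing is a classical device; see [dBG78].

**Proposition 2.5.** *Let $0<a<1$, $T(\lambda)=T_m(2\lambda/a-1)$ and $\tau=T(1)$, where $T_m$ is the Chebyshev polynomial. Let $\hat f$ interpolate $f$ at the zeros of $T$. Suppose $\lambda_*\in[0,a]$ has distance at least $d>0$ from each of the extremal points $0=y_0<\dots<y_m=a$ of $T$. If $\kappa>16m^5\tau^2/(a^2d)$, then*
$$\mathcal E_m^{\rm A}(\kappa,\delta)\ge\max\Big\{|(f-\hat f)(0)|,\ |(f-\hat f)(1)|,\ \frac{a\tau}{4m^2}|(f-\hat f)(\lambda_*)|\Big\}.$$

*Proof.* Put $\lambda_i=y_i$ for $i<m$ and $\lambda_m=1$. Take any points with $\lambda_0<\theta_1<\lambda_1<\dots<\theta_m<\lambda_m$, and set
$$U(\lambda)=\prod_j(\lambda-\theta_j),\qquad V(\lambda)=\prod_i(\lambda-\lambda_i),\qquad c_i=\frac1{U(\lambda_i)V'(\lambda_i)}>0 .$$
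For a polynomial $Q$ of degree less than $m$, the sum
$$\sum_ic_iU(\lambda_i)Q(\lambda_i)=\sum_i\frac{Q(\lambda_i)}{V'(\lambda_i)}$$
is a divided difference of order $m$, so it vanishes. Thus $U$ is the $m$th orthogonal polynomial for the weights $c_i$.

Consider $m+1$ RC cells with $C=\operatorname{diag}(c_i)$, $G=\operatorname{diag}(c_i\delta(1/\lambda_i-1))$ and $v=\mathbf 1$. Then $S=\operatorname{diag}(\lambda_i)$, and the eigenvalues of $H_m$ are the $\theta_j$. By (3), the error at node $i$ is the interpolation error at $\lambda_i$. To satisfy (2), move $\lambda_0$ and $\lambda_m$ slightly into $(0,1)$. This is harmless because $f$ is continuous and the inequality for $\kappa$ is strict.

First let the $\theta_j$ be the zeros of $T$. In the variable $x=2\lambda/a-1$, with $X=2/a-1$, the polynomial $V$ is proportional to $(x+1)T_m'(x)(x-X)$. Up to a common factor,
$$\frac1{c_0}=m^2(X+1),\qquad \frac1{c_i}=m^2\frac{X-x_i}{1-x_i}\quad(0<i<m),\qquad \frac1{c_m}=(X+1)\,\tau\,T_m'(X).$$
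Since $1-x_i\ge2/m^2$ and $T_m'(X)\le m^2\tau$, all these numbers lie in $[m^2,\,2m^4\tau^2/a]$. Hence $\kappa(C)\le4m^3\tau^2/a$. This network gives the first two lower bounds.

Next, $\lambda_*$ lies in some interval $(y_{j-1},y_j)$. Replace $\theta_j$ by $\lambda_*$. Each $c_i$ is multiplied by $|\lambda_i-\theta_j|/|\lambda_i-\lambda_*|$, which lies in $[a/(4m^2),1/d]$. So the second network has $\kappa(C)\le16m^5\tau^2/(a^2d)$. Its interpolant is
$$\hat f_*=\hat f+(f-\hat f)(\lambda_*)\frac{\widetilde T}{\widetilde T(\lambda_*)},\qquad \widetilde T(\lambda)=\frac{T(\lambda)}{\lambda-\theta_j}.$$
We have $\widetilde T(1)\ge\tau$ and $|\widetilde T(\lambda_*)|\le\max_{[0,a]}|T'|=2m^2/a$. In one of the two networks, the error at node $m$ is at least $\frac12|\hat f_*(1)-\hat f(1)|$. This is the third bound. ∎

#### 2.3.1 Arbitrary shifts

**Theorem 2.6.** *There is an absolute constant $K$ such that $\mathcal E_m^{\rm A}(\kappa,\delta)\ge1/2$ for all $\delta>0$ and $1\le m\le L/K$.*

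*Proof.* We apply Proposition 2.5 with $a$ an absolute constant and $d\ge e^{-O(m)}$. Since $a^{-m}\le\tau\le(4/a)^m$, the condition on $\kappa$ then holds for $L\ge Km$. When only the first two bounds are needed, we take for $\lambda_*$ a zero of $T$, with $d=a/(4m^2)$.

If $m=1$, then $\hat f$ is constant while $f(1)-f(0)=1$, and the claim follows. Let $m\ge2$. By (4) there is $K_0\ge1$ with $e^{-m}E_m(m/\sqrt2)\ge K_0^{-m}$ for all $m$. Put $a_0=(8K_0)^{-2}$.

*Case 1: $\delta\le1/(16m^3)$.* Take $a=1/2$. The zeros of $T$ are at least $1/(8m^2)$, so $|1-f|\le8m^2\delta$ at each of them. Their Lebesgue constant is at most $m$. Thus $|1-\hat f(0)|\le1/2$, whereas $f(0)=0$.

*Case 2: $\delta\ge a_0m/2$.* Choose $a\le1/2$ with $(4/a)e^{-a_0(1/a-1)/2}\le1/2$. At each zero of $T$ we have $|T'|\ge2m/a$, so the moduli of the Lagrange basis polynomials at $1$ sum to at most $\tau$. Hence $|\hat f(1)|\le\tau f(a)\le1/2$, whereas $f(1)=1$.

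*Case 3: $1/(16m^3)<\delta<a_0m/2$.* Take $a=a_0$ and let $M=\max_{[0,a]}|f-\hat f|$. Applying (6) on the subinterval $[0,\sqrt2\delta/m]$ gives $M\ge K_0^{-m}$. On $[0,a]$ we have $|f'|\le3/\delta$, and Markov's inequality gives $|\hat f'|\le2m^2(1+M)/a$. So $f-\hat f$ has Lipschitz constant at most $e^{O(m)}M$.

Consecutive points $y_i$ are at least $a/m^2$ apart. We can therefore choose $d=e^{-O(m)}$ and an admissible $\lambda_*$ with $|(f-\hat f)(\lambda_*)|\ge M/2$. The error is at least
$$\frac{a\tau M}{8m^2}\ge\frac{a^{-m/2}K_0^{-m}}{8m^2}=\frac{8^m}{8m^2}\ge1 .\qquad∎$$

Theorem 2.6 is the lower bound in Theorem 1.2(b). The upper bound follows from (4) and (10), since $\ell\le L$.

#### 2.3.2 Sharp step counts with $h/\gamma$ fixed

*Proof of Theorem 1.2(a).* Put $\mu=\frac32\delta^{1/3}m^{2/3}$ and fix $0<\eta<1$. If $\mu\ge(1+\eta)(L/2+\ell)$, then (5) and (10) give an error of at most $\varepsilon$ for large $L$.

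Suppose $\mu\le(1-\eta)(L/2+\ell)$. We show that the error exceeds $\varepsilon$. By Theorem 2.6 we may assume $m>L/K$. Choose $a$ so that
$$\log\tau=\min\{(1-\eta/2)L/2,\ 2\mu\},$$
and let $d=m^{-5}$. Since $\log\tau=o(m)$, we have $a\to1$. Since $m=O(L^{3/2})$, the condition on $\kappa$ in Proposition 2.5 holds for large $L$.

Let $M=\max_{[0,a]}|f-\hat f|$. Applying (5) and (6) on $[0,a']$, for each fixed $a'<1$, gives $M\ge e^{-(1+o(1))\mu}$. By (5) there is a polynomial $Q$ of degree at most $m^2$ with $|f-Q|\le M/10$ on $[0,1]$. By Markov's inequality, $Q-\hat f$ varies by $O(M/m)$ over a distance $d$ in $[0,a]$. Hence some admissible $\lambda_*$ has $|(f-\hat f)(\lambda_*)|\ge M/2$, and
$$\log\mathcal E_m^{\rm A}(\kappa,\delta)\ge\log\tau-(1+o(1))\mu .$$
The right side is positive if $\log\tau=2\mu$. Otherwise it is at least $-(1-\eta/2)\ell>-\ell$.

The least successful $m$ therefore has $\mu=(1+o(1))(L/2+\ell)$, which is the claim. ∎

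**Remark 2.7 (Higher order functions $\varphi_k$).** Section 2.3 of [CCW20] gives a $C$-norm rate $O(m^{-k/2})$ for $\varphi_k$, $k\ge1$, that is independent of the network. No such bound holds for voltages.

Indeed, Proposition 2.5 uses only the continuity of $f$, so it applies to $f(\lambda)=\varphi_k(\delta(1-1/\lambda))$ with $\delta$ fixed. This function is not analytic at $0$. By Bernstein's theorem, the $m$th roots of its best approximation errors on $[0,1/2]$ have upper limit $1$. With $a=1/2$ we have $\tau\ge\frac12(3+\sqrt8)^m$. So the worst voltage error over all RC networks grows exponentially along a subsequence of $m$.

## 3 Extremal networks

### 3.1 RC ladders

For $q>1$, $\beta>0$ and an integer $n\ge2$, consider the ladder with nodes $1,\dots,n-1$, capacitances $c_j=q^j$, and
$$(Ax)_j=\beta\big((1+q)x_j-qx_{j+1}-x_{j-1}\big),\qquad x_0=x_n=0. \tag{11}$$
The conductance between nodes $j$ and $j+1$ is $\beta q^{j+1}$, and $\kappa(C)\le q^n/(q-1)$. The symbol of (11) is
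$$z(\zeta)=\beta(1+q-q\zeta-\zeta^{-1}).$$
For $q^{-1/2}<\rho\le1$, let $\mathcal K_\rho$ be the filled ellipse bounded by the image of $|\zeta|=\rho$. Its center is $\beta(1+q)$ and its semi-axes are $\beta(q\rho\pm\rho^{-1})$. It lies in the closed right half plane, and in the open one if $\rho<1$.

**Proposition 3.1.** *Let $\phi$ be analytic near $\mathcal K_\rho$, with $|\phi|\le M$ on $\mathcal K_\rho$. Write $\phi(z(\zeta))=\sum_{k\in\mathbb Z}F_k\zeta^k$ and $s=1/(\rho\sqrt q)<1$. Then $|F_k|\le M\rho^{-k}$ and $F_{-k}=q^{-k}F_k$. For $1\le d\le i\le j\le n-d$,*
$$|\phi(A)_{ij}-F_{j-i}|\le\frac{4M}{1-s^2}\,\rho^{-(j-i)}s^{2d}.$$

*Proof.* The first two claims follow from Cauchy's estimate and the identity $z(1/(q\zeta))=z(\zeta)$. The numbers $\widehat F_k=q^{-k/2}F_k$ are the Fourier coefficients of $\phi(\beta(1+q-2\sqrt q\cos\alpha))$, and $|\widehat F_k|\le Ms^{|k|}$.

The matrix $C^{1/2}AC^{-1/2}$ is symmetric tridiagonal Toeplitz, with symbol $\beta(1+q-2\sqrt q\cos\alpha)$. Odd $2n$-periodic extension gives
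$$\phi(A)_{ij}=q^{(j-i)/2}\sum_{l\in\mathbb Z}\big(\widehat F_{j-i+2ln}-\widehat F_{j+i+2ln}\big).$$
The index $j-i$ contributes $F_{j-i}$. The absolute values of the other indices form four progressions of step $2n$, each starting at $j-i+2d$ or later. Summing the geometric series proves the bound. ∎

We write $e^{-z(\zeta)}=\sum_kP_k\zeta^k$. The numbers $P_k$ form the distribution of the difference of two independent Poisson variables with means $\beta q$ and $\beta$. The ladder thus moves a voltage profile by about $\beta(q-1)$ nodes in one time step.

### 3.2 RC trees and complex shifts

Take a complete binary tree with $n-1$ levels, unit capacitors and conductance $\beta$ on each edge. Ground the root through one such resistor and each leaf through two. On vectors that are constant on each level, $A$ acts as (11) with $q=2$. The next proof adapts the classical rank argument for lower bounds in rational approximation.

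**Theorem 3.2.** *Let $m\ge1$ and $d\ge100m$ be integers. Consider the network of $2m$ such trees, each with $n=6d$ and $\beta=2d$. There is a real $v$ with $\|v\|_\infty\le1$ such that*
$$\|e^{-A}v-r(A)v\|_\infty\ge\tfrac18e^{-120m^2/d}$$
*for every rational function $r$ of degree at most $m$ with no pole in the spectrum of $A$. Consequently,*
$$\mathcal E_m^{\mathbb C}(\kappa)\ge\tfrac18e^{-720m^2/L}\qquad\text{for }1\le m\le L/600. \tag{12}$$

*Proof.* We work on the ladder (11). Let $\mathcal I=\{d,\dots,4d\}$ and $\mathcal J=\{4d+1,\dots,5d-1\}$. For $1\le k\le2m$ define orthonormal vectors supported on $\mathcal J$ by
$$s_k(j)=\sqrt{2/d}\,\sin\big(\pi k(j-4d)/d\big).$$
The $k$th tree receives the initial profile $\sqrt{d/2}\,s_k$.

Let $y$ be a unit vector in the complex span of the $s_k$, extended by zero to $\mathbb Z$. The $s_k$ are eigenvectors of the Dirichlet second difference on $\mathcal J$, so $\sum_j|y_{j+1}-y_j|^2\le(2\pi m/d)^2$. Put $\tilde y_i=\sum_kP_ky_{i+k}$. Since $\operatorname{Re}z(e^{i\alpha})=3d|e^{i\alpha}-1|^2$, Plancherel's theorem and Jensen's inequality give
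$$\|\tilde y\|_2\ge e^{-3d(2\pi m/d)^2}\ge e^{-120m^2/d}.$$

The terms of $\tilde y$ with $|k-2d|\le d$ are supported in $\mathcal I$. Chernoff's bound with $\zeta=e^{\pm1/6}$ shows that the remaining $P_k$ sum to at most $2e^{-d/13}$. By Proposition 3.1 with $\rho=1$, each entry of $e^{-A}$ in $\mathcal I\times\mathcal J$ is within $8\cdot2^{-d}$ of $P_{j-i}$. Hence
$$\|(e^{-A}y)_{\mathcal I}\|_2\ge e^{-120m^2/d}-2e^{-d/13}-16d\,2^{-d}\ge\tfrac12e^{-120m^2/d}=:\sigma .$$

Now consider the block of a matrix with rows $i\le4d$ and columns $j>4d$. Its rank is at most one for a tridiagonal matrix, is preserved under inversion, and is subadditive under products. Since $r$ is a product of $m$ functions of degree at most one, this block of $r(A)$ has rank at most $m$. So $(r(A)y)_{\mathcal I}=0$ on a subspace of the span of dimension at least $m$.

By unitary invariance of the Frobenius norm,
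$$\sum_{k=1}^{2m}\big\|\big((e^{-A}-r(A))s_k\big)_{\mathcal I}\big\|_2^2\ge m\sigma^2 .$$
As $|\mathcal I|\le4d$, some entry has modulus at least $\sigma/\sqrt{8d}$. The voltage error in the corresponding tree is at least $\sigma/4$.

The network has $\kappa(C)=N\le m2^{6d}\le e^{5d}$. Taking $d=\lfloor L/5\rfloor\ge L/6$ gives (12). ∎

*Proof of Theorem 1.2(c).* We have $\log(1/(8\varepsilon))\ge\ell/4$ and $\ell\le L$, so (12) gives $m_{\mathbb C}\ge\sqrt{L\ell}/600$. Inequality (9) with $\eta=1/6$ and $\theta=\theta_0\sqrt{\ell/L}$ gives $m_+\le K\sqrt{L\ell}$. Finally, $m_{\mathbb C}\le m_+$. ∎

### 3.3 The sharp exponent for positive shifts

Informally, a ladder with $q$ close to $1$ delays a signal by one time step and attenuates the frequency $\omega$ only by a factor $e^{-\omega^2/L}$. A function in $\mathcal R_m$ of moderate size cannot reproduce this delay at frequencies above $m$. The following theorem makes this precise and matches the exponent in Theorem 2.3. Its proof is in the appendix.

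**Theorem 3.3.** *For each $0<\alpha<1$ there is $K$ such that, for $1\le m\le L/K$,*
$$K^{-1}e^{-(1+\alpha)m^2/L}\le\mathcal E_m^+(\kappa)\le Ke^{-(1-\alpha)m^2/L}.$$

Theorem 1.2(d) follows, since there $\sqrt{L\ell}=o(L)$ and $\log K=o(\ell)$.

## A Proofs

### A.1 Growth of rational functions

We first show that a short ladder limits the size of every $r\in\mathcal R_m$ that is accurate on it. For $0<\varrho<1$ let $\mathcal D_\varrho$ be the disk $|z-1|\le\varrho|z+1|$. For $0<\varrho\le1$, $z\notin(-\infty,0]$ and $\xi=(z-1)/(z+1)$, put
$$\Psi_\varrho(z)=\max\Big\{1,\ \max_{-1\le s\le1}\frac{|\xi-\varrho^2s|}{\varrho\,|1-s\xi|}\Big\}.$$
This function is continuous in $(\varrho,z)$. For $\varrho<1$ and $r\in\mathcal R_m$ we have the Bernstein–Walsh inequality
$$|r(z)|\le\Psi_\varrho(z)^m\max_{\mathcal D_\varrho}|r|. \tag{13}$$

To verify it, write $r=Q(\xi)/\prod_{k=1}^m(1-s_k\xi)$ with $\deg Q\le m$ and $s_k\in[-1,1]$. The function
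$$r\cdot\prod_{k=1}^m\frac{\varrho(1-s_k\xi)}{\xi-\varrho^2s_k}$$
is analytic for $|\xi|\ge\varrho$, including $\infty$, and has modulus $|r|$ on $|\xi|=\varrho$. The maximum principle gives (13).

At $\varrho=1$ we have $\Psi_1(z)=\sup_{\sigma\ge0}|z-\sigma|/|z+\sigma|$, which depends only on $\arg z$. It equals $1$ when $\operatorname{Re}z\ge0$. Otherwise the supremum is attained at $\sigma=|z|$, and
$$\log\Psi_1(z)=\operatorname{arsinh}\frac{|\operatorname{Re}z|}{|\operatorname{Im}z|}\le\frac{|\operatorname{Re}z|}{|\operatorname{Im}z|}. \tag{14}$$

**Proposition A.1.** *For each $0<\varrho<1$ there is $K$ with the following property. For every $m\ge1$ there are a ladder with $\kappa(C)\le e^{Km}$ and a coordinate vector $v$ such that*
$$\max_{\mathcal D_\varrho}|r|\le K\|r(A)v\|_\infty\qquad\text{for all }r\in\mathcal R_m .$$

*Proof.* Take $q=4$. As $\beta\to\infty$, the interiors of the ellipses $\mathcal K_1$ exhaust the open right half plane. So we can fix $\beta$ and $1/2<\rho_0<\rho_1<1$ with $\mathcal D_\varrho\subset\mathcal K_{\rho_0}$. Let $M_i$ be the maximum of $|r|$ on $\mathcal K_{\rho_i}$. By (13), $M_1\le K_1^mM_0$ for some $K_1$ independent of $m$ and $r$.

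Take $n=3d$ and $v=e_{2d}$, and apply Proposition 3.1 with $\phi=r$ and $\rho=\rho_1$. It gives
$$|F_k|\le\|r(A)v\|_\infty+KM_1\rho_1^{-k}s^{2d}\quad(0\le k\le d),\qquad |F_k|\le M_1\rho_1^{-k}\quad(k>d).$$
Since $|F_{-k}|\rho_0^{-k}\le|F_k|\rho_0^k$ for $k\ge0$, the maximum principle yields
$$M_0\le2\sum_{k\ge0}|F_k|\rho_0^k\le\frac{2\|r(A)v\|_\infty}{1-\rho_0}+KK_1^m\big(s^{2d}+(\rho_0/\rho_1)^d\big)M_0 .$$
When $d$ is a sufficiently large fixed multiple of $m$, the last term is at most $M_0/2$. ∎

### A.2 Proof of Theorem 3.3

The upper bound follows from Theorem 2.3. For the lower bound, fix $0<\eta\le1/12$ and let $L\to\infty$ with $\sqrt L\le m=o(L)$. We show that eventually
$$\mathcal E_m^+(\kappa)\ge\tfrac16e^{-\Lambda},\qquad \Lambda=(1+O(\eta))\,m^2/L, \tag{15}$$
where the constant in $O(\eta)$ is absolute. Taking $\eta$ small gives the theorem for $\sqrt L\le m\le L/K$. Smaller $m$ are covered after enlarging $K$, because $\mathcal E_m^+$ is nonincreasing in $m$.

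**Step 1. The network.** Set
$$q=1+\eta,\quad b=\frac{L}{(1+6\eta)\log q},\quad \beta=\frac b\eta,\quad d=\lceil\eta b\rceil,\quad n=\lceil(1+3\eta)b\rceil+2d .$$
The *main ladder* is (11) with an additional conductance $c_j$ from each node $j$ to ground. Its matrix is $A_0=I+A$. With $\omega=(1+5\eta)m$, define
$$\psi(s)=\sqrt{\frac m{2\pi}}\int_{1-2\eta}^{1+2\eta}e^{-m(s-t)^2/2}dt,\qquad u_k=\psi(k/b)\,e^{i\omega k/b}\quad(k\in\mathbb Z).$$
Then $0\le\psi\le1$, and Gaussian tail bounds give
$$1-\psi(s)\le e^{-\eta^2m/2}\quad(|s-1|\le\eta),\qquad \sum_{|k/b-1|>3\eta}|u_k|\le Kb\,e^{-\eta^2m/2}. \tag{16}$$
Let $v_{d+k}=u_k$ for $|k/b-1|\le3\eta$, and let the other entries of $v$ vanish. We use two copies of the main ladder, with initial vectors $\operatorname{Re}v$ and $\operatorname{Im}v$.

Choose $\varrho<1$ so that $\Psi_\varrho\le e^{\eta^2/8}\Psi_1$ on the compact set $\{1\le|z|\le2,\ |\arg z|\le3\pi/4\}$. Let $R=1+2\beta(1+q)$. For each integer $j\ge0$ with $2^j\le R$, add the ladder and initial vector of Proposition A.1, with all conductances multiplied by $2^j$.

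In each component, scale $C$ and $G$ together so that the smallest capacitance is $1$. Since $m=o(L)$, the whole network eventually has
$$\kappa(C)\le K\kappa^{(1+5\eta)/(1+6\eta)}+K(\log L)e^{Km}\le\kappa .$$

Let $r\in\mathcal R_m$ have voltage error $\varepsilon_r$ on this network. We may assume $\varepsilon_r\le1$.

**Step 2. The size of $r$.** On each added ladder the exact voltages are bounded by $1$, so the approximate ones are bounded by $2$. Apply Proposition A.1 and (13) to $r(2^j\,\cdot)\in\mathcal R_m$. With $M=Ke^{\eta^2m/8}\ge1$, we obtain
$$|r(z)|\le M\,\Psi_1(z)^m\qquad(1\le|z|\le R,\ |\arg z|\le3\pi/4). \tag{17}$$
In particular, $|r|\le M$ on the shifted ellipse $1+\mathcal K_1$ of the main ladder.

Write $r(1+z(\zeta))=\sum_kF_k\zeta^k$. Entry $d$ of $(e^{-A_0}-r(A_0))v$ has modulus at most $2\varepsilon_r$. Proposition 3.1, with $\rho=1$ and $\phi(z)=e^{-1-z}-r(1+z)$, and (16) give
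$$\Big|\sum_{k\in\mathbb Z}(e^{-1}P_k-F_k)u_k\Big|\le2\varepsilon_r+KbM\big(q^{-d}+e^{-\eta^2m/2}\big)\le2\varepsilon_r+e^{-\eta^2m/4}. \tag{18}$$
The last step uses $b\le Km^2$ and $q^{-d}\le e^{-\eta L/2}$.

**Step 3. The exact response.** The distribution $(P_k)$ has mean $b$. By Chernoff's bound, its mass outside $|k-b|\le\eta b$ is at most $2e^{-b/K}$. Together with (16), this gives
$$\Big|\sum_kP_ku_k-e^{-z(e^{i\omega/b})}\Big|\le\sum_kP_k\big(1-\psi(k/b)\big)\le e^{-\eta^2m/4}.$$
Moreover,
$$\operatorname{Re}z(e^{i\omega/b})\le\frac{\beta(1+q)\omega^2}{2b^2}=\frac{(q+1)\log q}{2(q-1)}(1+5\eta)^2(1+6\eta)\frac{m^2}L=:\Lambda .$$
This $\Lambda$ has the form required in (15), and
$$\Big|\sum_kP_ku_k\Big|\ge e^{-\Lambda}-e^{-\eta^2m/4}. \tag{19}$$

**Step 4. The approximate response.** Writing the Gaussian in $\psi$ as a Fourier integral gives
$$\sum_kF_ku_k=\frac1{2\pi}\int_{1-2\eta}^{1+2\eta}\!\int_{\mathbb R}e^{-y^2/(2m)-iyt}\,r(Z(y))\,dy\,dt,\qquad Z(y)=1+z(e^{i(\omega+y)/b}).$$
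For real $y$ we have $|r(Z(y))|\le M$. So the part with $|y|\ge\eta m$ is at most $KmMe^{-\eta^2m/2}$.

Next consider the rectangle $y=m(x-is)$ with $|x|\le\eta$ and $0\le s\le\eta$. Since $m=o(b)$, Taylor expansion gives, uniformly on it,
$$Z(y)=m\big(-s-i(1+5\eta+x)+o(1)\big).$$
These points lie in the region of (17), where $r$ has no poles. By (14) and $\eta\le1/12$,
$$\log\Psi_1(Z(y))\le\frac s{1+4\eta}+o(1)\le(1-3\eta)s+o(1).$$
As $t\ge1-2\eta$, the integrand has modulus at most
$$M\exp\Big(m\Big(-\frac{x^2}2+\frac{s^2}2-\eta s+o(1)\Big)\Big).$$
On the sides $x=\pm\eta$ and $s=\eta$ we have $-x^2/2+s^2/2-\eta s\le-\eta^2/2$. Replacing the segment $[-\eta m,\eta m]$ by these three sides yields
$$\Big|\sum_kF_ku_k\Big|\le KmMe^{-(\eta^2/2-o(1))m}\le e^{-\eta^2m/4}. \tag{20}$$

Combining (18), (19) and (20) gives
$$2\varepsilon_r\ge e^{-1-\Lambda}-3e^{-\eta^2m/4}.$$
Since $\Lambda=o(m)$, eventually $\varepsilon_r\ge e^{-\Lambda}/6$. The network, the initial vector and all constants are independent of $r$. This proves (15). ∎
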